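# Polynomial Coverage by Independent Behavior Policies in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) of exploitability needs data that cover the deviations of both players. In the model of Abe and Kaneko, the data come from two Markov policies that randomize independently. The usual construction of a behavior policy with good coverage leaves this model, because it needs memory or correlated actions, and removing the correlation can cost a factor exponential in the horizon. We ask whether this loss is unavoidable in some games, and prove that it never is. Every game with $S$ states, $A$ joint actions, and horizon $T$ has one behavior policy profile under which all marginal density ratios of all target policies are polynomial in $S$, $A$, and $T$. Polynomially many trajectories from this profile suffice to estimate the exploitability of every profile at once. We also prove that a polynomial loss is necessary: independent Markov play can increase the sample complexity of evaluating one profile by a factor of order $T^2$. The upper bound rests on two negative-moment inequalities for randomly rounded policies, neither of which depends on the horizon.

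## 1 Introduction

Off-policy evaluation (OPE) assesses a policy from trajectories that another policy generated. Abe and Kaneko [1] introduced OPE of exploitability in two-player zero-sum Markov games (TZMGs). Their data come from a *behavior policy profile*, which is a pair of Markov policies that randomize independently. Their double reinforcement learning estimator, based on [2], replaces cumulative importance weights by marginal density ratios. It avoids the curse of horizon provided that these ratios are not themselves exponentially large. Later guarantees for offline TZMGs also depend on such ratios [3, 4, 5].

In this study, we ask whether every game has a behavior policy profile that keeps these ratios small.

For a single player, the answer is classical. One mixes policies that reach the individual state-action pairs, and converts the mixture into a Markov policy with the same marginals [6]. With two players, the conversion produces correlated actions. Replacing them by independent actions can lose a constant factor at every step. For profiles, we know of no earlier general bound that avoids exponential growth. Uniform play, for example, gives $A^T$.

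We prove that the answer is nevertheless yes. Our results are as follows.

- Every TZMG has a behavior policy profile whose marginal density ratios are at most $e^2AT^2(ST)^{40}$ (Theorem 1).
- If the transitions are unknown, the same guarantee up to a small additive error can be obtained in $T$ rounds of logging, each of which uses one profile (Theorem 2).
- With $m$ players, the worst-case loss in state coverage is $N^{\Theta(m)}$, where $N=ST$ (Theorem 3).
- One profile supports exploitability evaluation and policy profile selection with polynomially many trajectories (Theorem 4). A loss of order $T^2$ relative to correlated logging cannot be avoided (Theorem 5).

The exponent 40 is not a practical constant, and we do not claim that it is optimal. Our results determine that the loss is polynomial, but not its degree.

## 2 Preliminary

### 2.1 Two-Player Zero-Sum Markov Game

A TZMG has a finite state space $\mathcal S$, finite action spaces $\mathcal A_1,\mathcal A_2$, a horizon $T$, an initial distribution $P_I$, a transition kernel $P_T$, and a discount factor $\gamma\in[0,1]$. We write $S=|\mathcal S|$, $A=|\mathcal A_1||\mathcal A_2|$, and $a=(a^1,a^2)$. At step $t$, player 1 receives a reward $r_t\in[-1,1]$, whose law depends on $(s_t,a_t)$ and has mean $R(s_t,a_t)$. Player 2 receives $-r_t$.

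A *policy profile* $\pi=(\pi_1,\pi_2)$ plays $a$ with probability $\pi_{1,t}(a^1|s)\pi_{2,t}(a^2|s)$. A *joint policy* is any rule for choosing joint actions, possibly with correlation and memory. For either kind, $p_t^\pi(s,a)$ and $p_t^\pi(s)$ denote the marginal distributions at step $t$. We define
$$p_t^*(s)=\max_\pi p_t^\pi(s).$$
By dynamic programming, the maximum over joint policies is attained by a deterministic profile.

### 2.2 Exploitability and Efficiency Bound

Let $v_1(\pi)=-v_2(\pi)=\mathbb E_\pi[\sum_t\gamma^{t-1}r_t]$. The exploitability of a profile is
$$v^{\exp}(\pi_1,\pi_2)=\max_{\pi_1'}v_1(\pi_1',\pi_2)+\max_{\pi_2'}v_2(\pi_1,\pi_2').$$
It vanishes exactly at Nash equilibria.

Given a behavior profile $\pi^b$, the marginal density ratio of $\pi$ is $\mu_t=p_t^\pi(s_t,a_t)/p_t^{\pi^b}(s_t,a_t)$. Let $V_t$ be player 1's value function under $\pi$, with $V_{T+1}=0$. The efficiency bound for $v_1(\pi)$ is [1, Theorem 1]
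$$\Upsilon_{\rm EB}=\mathbb V[V_1(s_1)]+\sum_{t=1}^T\gamma^{2(t-1)}\,\mathbb E_{\pi^b}\!\left[\mu_t^2\,\mathbb V[r_t+\gamma V_{t+1}(s_{t+1})\mid s_t,a_t]\right].$$

## 3 Coverage in Two-Player Zero-Sum Markov Games

We measure the coverage of $\pi^b$ by
$$C(\pi^b)=\max_{t,s,a}\frac{p_t^*(s)}{p_t^{\pi^b}(s,a)},\qquad 0/0=0.$$
This is the largest marginal density ratio of any target. The mixture construction gives a joint policy with $C\le TSA$. Our goal is a polynomial bound for a profile.

Suppose that the players independently follow the two marginals of a correlated Markov policy $\xi$. Then they play $a$ with probability at least $\xi_t(a|s)^2$. It therefore suffices to find a policy whose coverage remains good after *every action probability is squared*. Such a policy must randomize enough to reach all states, but very little along a typical trajectory.

### 3.1 Notation

A *network* $\mathcal N$ is a finite directed acyclic graph with a root $o$ and three kinds of nodes:

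- There are $K\ge1$ *terminals*, which have no outgoing edges.
- A *chance node* $u$ has outgoing edges with fixed weights $c(u,u')\ge0$.
- A *decision node* $u$ has two outgoing edges, labeled $0$ and $1$, which lead to $u^0$ and $u^1$.

The network is *stochastic* if the weights at every chance node sum to one.

A *weighting* $w$ assigns weights $w_{u,0},w_{u,1}\ge0$ to the edges of each decision node. It is a *policy* if $w_{u,0}+w_{u,1}=1$ for all $u$. The weight of a path is the product of its edge weights. We use the following quantities:

- $W_k(\mathcal N;w)$ is the total weight of the paths from $o$ to terminal $k$.
- $W_k^*(\mathcal N)$ is its maximum over policies. We consider only networks in which every $W_k^*$ is positive.
- $x^m$ is the entrywise $m$-th power of a policy $x$.

A *default* $d$ selects an edge $d(u)\in\{0,1\}$ at each decision node. The network $\mathcal N^d$ is obtained by inserting into every non-default edge a chance node whose single outgoing edge has weight $1/16$. Thus a path in $\mathcal N^d$ pays a factor $1/16$ for each departure from $d$.

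## 4 Behavior Policy Profile Design

Algorithm 1 describes our construction. The profile is designed centrally, but it is executed without memory or shared randomness. The normalization and the law $\mathcal L$ are defined in the proof sketch below.

> **Algorithm 1: Behavior policy profile design**
>
> **Input:** $P_I$, $P_T$, and $T$.
>
> 1. Represent the game as a network $\mathcal N$ with one terminal for each reachable pair $(t,s)$.
> 2. Normalize $\mathcal N$ to obtain a policy $\beta$. Draw $d(u)\sim\beta_u$ independently. Repeat until $W_k^*(\mathcal N^d)\ge K^{-32}W_k^*(\mathcal N)$ for all $k$.
> 3. Label the default edges $0$ and normalize $\mathcal N^d$ to obtain $\beta'$. Draw $x_u\sim\mathcal L(\beta'_u)$ independently. Repeat until $W_k(\mathcal N;x^2)\ge K^{-8}W_k^*(\mathcal N^d)$ for all $k$.
>
> **Output:** each player's marginal of $x$, mixed with the uniform policy at rate $1/T$.

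**Theorem 1 (Polynomial coverage).** *Let $\Lambda=e^2AT^2(ST)^{40}$. Every TZMG has a behavior policy profile $\pi^b$, independent of the rewards, such that*
$$p_t^{\pi^b}(s,a)\ge p_t^*(s)/\Lambda\qquad\text{for all }t,s,a.$$
*The same holds if the kernel depends on $t$, and if the initial distribution and the rows of the kernel have total mass at most one.*

*Proof sketch of Theorem 1.* The proof has three ingredients.

**Normalization:** The maximal reaching probabilities can be exponentially small. We first rescale the network so that one policy reaches every terminal with probability $1/K$.

**Lemma 1.** *For every network $\mathcal N$, there is a stochastic network $\tilde{\mathcal N}$ with the same terminals, whose decision nodes are a subset of those of $\mathcal N$. At each remaining decision node of $\mathcal N$, one edge is designated as "forced". The following hold.*

1. *$\tilde{\mathcal N}$ has a policy $\beta$ with positive entries and $W_k(\tilde{\mathcal N};\beta)=1/K$ for all $k$.*
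2. *If a weighting $w$ of $\mathcal N$ gives weight at least one to every forced edge, then*
$$W_k(\mathcal N;w)\ge W_k^*(\mathcal N)\,W_k(\tilde{\mathcal N};w)\qquad\text{for all }k.$$

Algorithm 1 selects the forced edge wherever there is one.

**Rounding to a deterministic default:** A deterministic policy drawn from $\beta$ may miss most terminals. The next lemma shows that a few departures repair this, however deep the network is.

**Lemma 2.** *Let $\mathcal N$ be stochastic, and let $\beta$ be a policy with $W_k(\mathcal N;\beta)>0$. If $d(u)\sim\beta_u$ independently, then*
$$\mathbb E\left[W_k^*(\mathcal N^d)^{-1/16}\right]\le\frac1{W_k(\mathcal N;\beta)}.$$

This is the main step. We map the values of the nodes to a logarithmic spiral in $\mathbb R^3$ and use the reciprocal norm of their average as a potential. The option to depart keeps the two possible values of a decision node within a factor of 16. Along the corresponding short chords of the spiral, the potential is concave.

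**Implementing the departures:** It remains to choose departure probabilities that survive squaring. We draw them from a heavy-tailed law. For positive $\beta_0,\beta_1$ with sum one, let $\tau_0,\tau_1$ be independent exponential variables with these rates, and put
$$D=\left(\frac1{\tau_0^2}+\frac1{(2\tau_1)^2}\right)^{-1/2},\qquad (x_0,x_1)=\left(\frac{D^2}{\tau_0^2},\frac{D^2}{(2\tau_1)^2}\right).$$
We define $\mathcal L(\beta_0,\beta_1)$ as the law of $(x_0,x_1)$ after reweighting by the density $D/\mathbb E[D]$.

**Lemma 3.** *Let $\mathcal N$ be stochastic, and let $\beta$ be a policy with positive entries. Draw $x_u\sim\mathcal L(\beta_u)$ independently, and put $w_u=(x_{u,0}^2,\,16x_{u,1}^2)$. Then*
$$\mathbb E\left[W_k(\mathcal N;w)^{-1/4}\right]\le\frac1{W_k(\mathcal N;\beta)}.$$

The factor 16 in Lemma 3 cancels the factor $1/16$ in $\mathcal N^d$. Summing the two inequalities over the terminals shows that the two rounding stages lose at most $K^{32}$ and $K^8$, respectively. The full proof is in Appendix A.1, and the lemmas are proved in Appendix B.

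Algorithm 1 uses the transition probabilities. The next theorem removes this requirement without leaving the class of profiles.

**Theorem 2 (Unknown transitions).** *Let $\delta\in(0,1)$ and $\iota=\log(3TS^2A/\delta)$. There is a procedure with $T$ rounds, each collecting $n$ trajectories from one profile, that returns a profile $\pi^b$ with the following property. With probability at least $1-\delta$,*
$$p_t^*(s)\le\Lambda\,p_t^{\pi^b}(s,a)+3TS^2A\sqrt{\Lambda\iota/n}\qquad\text{for all }t,s,a.$$

Since the construction ignores the rewards, it also applies to more players. The exponent then has the correct order.

**Theorem 3 (Coverage with $m$ players).** *Every Markov game with $m\ge2$ players has a profile of independent Markov policies such that*
$$p_t^{\pi^b}(s)\ge(ST)^{-40(m-1)}p_t^*(s)\qquad\text{for all }t,s.$$
*Conversely, for every power of two $L\ge2$, there is a game with $S=2L$ and $T=1+\log_2L$ in which every profile has $p_T^{\pi^b}(s)\le L^{-m}$ at some state with $p_T^*(s)=1$.*

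## 5 Exploitability Evaluation and Policy Profile Selection

Given $n$ trajectories, we form the empirical game. It uses the empirical initial distribution and, separately at each step, the empirical mean rewards and transitions. Unvisited pairs receive reward zero and an arbitrary transition distribution. Let $\hat v^{\exp}$ be the exploitability in this game. This estimator uses only the data.

**Theorem 4 (Estimation error bound).** *Under the profile of Theorem 1, every target profile has $\Upsilon_{\rm EB}\le\Lambda T^2$, and*
$$\mathbb E\left[\sup_\pi\left|\hat v^{\exp}(\pi)-v^{\exp}(\pi)\right|\right]\le10\,T^2S^{3/2}A\sqrt{\Lambda/n}.$$
*If $\hat\pi$ minimizes $\hat v^{\exp}$ over a compact class $\Pi$ of profiles, then $\mathbb E[v^{\exp}(\hat\pi)]-\min_{\pi\in\Pi}v^{\exp}(\pi)$ is at most twice this bound.*

Thus the data model of [1] never forces a curse of horizon. It does have a statistical cost, even for one target profile and known transitions.

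**Theorem 5 (Cost of independent Markov play).** *For every $L\ge2$, there are a family of TZMGs with common known transitions, $S=3L+1$, $T=L+1$, and two actions per player, and a target profile $\pi^e$, with the following properties.*

1. *Under a correlated Markov policy, $v^{\exp}(\pi^e)$ can be estimated from $n$ trajectories with expected absolute error at most $1/\sqrt n$.*
2. *Under any behavior policy profile, every estimator has expected absolute error at least $\frac1{350}\min\{1,L/\sqrt n\}$ in some game of the family.*

In this family, taking the marginals of the correlated policy in part 1 loses a factor of two at each step. One private bit of memory per player restores an error of at most $2/\sqrt n$. The cost therefore comes from imposing independence and the Markov property together.

## 6 Related Work

Abe and Kaneko [1] give the data model and the evaluation problem that we study. Cui and Du [3] and Zhong et al. [4] identify the coverage needed to learn an equilibrium offline, and Yan et al. [5] obtain minimax rates. These studies treat coverage as given, and [3] allows the behavior policy to correlate the actions. In contrast, we study the coverage that a profile can attain.

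Policy covers are standard in single-agent exploration [7, 8, 9], and the best attainable concentrability is known as coverability [10]. These constructions rely on the convexity of the set of occupancy measures, which fails for profiles. Douglas et al. [11] design logging policies for a single decision maker. Zamboni et al. [12] study state-entropy objectives for multiple agents. To our knowledge, no earlier study proves a polynomial coverage bound for one profile in general Markov games.

Our proofs draw on several known ideas. Lemma 1 combines Doob's $h$-transform with the Eisenberg–Gale logarithmic objective [13], a version of which is used for exploration in [9]. Lemma 2 can be viewed as a stochastic counterpart of the heavy–light decomposition of trees [14]. Paths that pay for leaving randomly chosen edges have been studied on the lattice and in the Brownian web [15, 16]. Lemmas 2 and 3 resemble reverse hypercontractive inequalities [17], and their proofs follow the special-function method of Burkholder [18]. The law $\mathcal L$ is modeled on the tilted stable weights of Pitman and Yor [19]. We have not seen the two inequalities or the spiral potential elsewhere.

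## 7 Conclusion

In this study, we showed that two independent Markov policies can always cover a Markov game within a polynomial factor. As a result, one behavior policy profile suffices for exploitability evaluation and policy profile selection with polynomial sample complexity. We also showed that a polynomial loss is unavoidable. For two players, the optimal exponent of $ST$ in state coverage lies between 2 and 40, and determining it remains open.

## References

[1] K. Abe and Y. Kaneko. Off-policy exploitability-evaluation in two-player zero-sum Markov games. AAMAS, 2021. arXiv:2007.02141.

[2] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.

[3] Q. Cui and S. S. Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.

[4] H. Zhong, W. Xiong, J. Tan, L. Wang, T. Zhang, Z. Wang, and Z. Yang. Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.

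[5] Y. Yan, G. Li, Y. Chen, and J. Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.

[6] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist., 1966.

[7] E. Hazan, S. M. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[8] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[9] G. Li, Y. Yan, Y. Chen, and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.

[10] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

[11] C. Douglas, J. Persson, and F. Provost. Logging policy design for off-policy evaluation. arXiv:2605.15108.

[12] R. Zamboni, M. Mutti, and M. Restelli. Towards principled unsupervised multi-agent reinforcement learning. NeurIPS, 2025.

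[13] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. Ann. Math. Statist., 1959.

[14] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. J. Comput. System Sci., 1983.

[15] G. Barraquand and I. Corwin. Random-walk in Beta-distributed random environment. Probab. Theory Related Fields, 2017.

[16] B. Vető and B. Virág. The geometry of coalescing random walks, the Brownian web distance and KPZ universality. Preprint.

[17] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. Geom. Funct. Anal., 2013.

[18] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab., 1984.

[19] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Ann. Probab., 1997.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

If the initial distribution has zero mass, there is nothing to prove. Otherwise, we build a network $\mathcal N$ as follows.

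- The root is a chance node with an edge of weight $P_I(s)$ to each node $(1,s)$.
- Each $(t,s)$ is a chance node. If $p_t^*(s)>0$, it has an edge of weight one to its own terminal. If $t<T$, it also has an edge of weight one to a binary tree of decision nodes with leaves $(t,s,a)$, one for each joint action.
- Each leaf $(t,s,a)$ is a chance node with an edge of weight $P_T(s'|s,a)$ to $(t+1,s')$.

A policy $x$ of $\mathcal N$ defines a correlated Markov policy $\xi$, where $\xi_t(a|s)$ is the product of the entries of $x$ down the tree to $(t,s,a)$. Every correlated Markov policy arises in this way. Hence $W_k^*(\mathcal N)=p_t^*(s)$ for the terminal $k$ of $(t,s)$, and $K\le ST$. This construction allows step-dependent kernels and missing mass.

**Step 1: Choosing the default.** Apply Lemma 1 to $\mathcal N$ and Lemma 2 to $(\tilde{\mathcal N},\beta)$. Then
$$\mathbb E\sum_kW_k^*(\tilde{\mathcal N}^d)^{-1/16}\le K^2.$$
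Thus, with positive probability, $W_k^*(\tilde{\mathcal N}^d)\ge K^{-32}$ for all $k$. Fix such a $d$, and extend it to $\mathcal N$ by the forced edges.

For a given $k$, take an optimal policy of $\tilde{\mathcal N}^d$ and extend it by selecting the forced edges. Multiply its non-default entries by $1/16$ to obtain a weighting $w$ of $\mathcal N$. The forced edges have weight one, so Lemma 1 gives
$$W_k^*(\mathcal N^d)\ge W_k(\mathcal N;w)\ge W_k^*(\mathcal N)\,W_k^*(\tilde{\mathcal N}^d)\ge K^{-32}W_k^*(\mathcal N).\tag{1}$$

**Step 2: Choosing the departure probabilities.** Relabel the edges so that all defaults are $0$. Apply Lemma 1 to $\mathcal N^d$, obtaining a stochastic network $\mathcal N'$ and a policy $\beta'$. Lemma 3 gives
$$\mathbb E\sum_kW_k(\mathcal N';w)^{-1/4}\le K^2,\qquad w_u=(x_{u,0}^2,16x_{u,1}^2).$$
Fix an outcome with $W_k(\mathcal N';w)\ge K^{-8}$ for all $k$. Extend $x$ by selecting the forced edges of this second normalization, and define $w$ there by the same formula. Each forced edge then has weight $1$ or $16$. By Lemma 1 and (1),
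$$W_k(\mathcal N;x^2)=W_k(\mathcal N^d;w)\ge K^{-8}W_k^*(\mathcal N^d)\ge K^{-40}W_k^*(\mathcal N).\tag{2}$$

**Step 3: Forming the profile.** Let $\xi$ correspond to $x$, and let $\xi^1,\xi^2$ be its marginals. Define
$$\pi_{i,t}^b(a^i|s)=\left(1-\frac1T\right)\xi_t^i(a^i|s)+\frac1{T|\mathcal A_i|}.$$
The probability of a joint action $a$ is at least $(1-1/T)^2\xi_t(a|s)^2$, and also at least $1/(AT^2)$. We use the first bound before step $t$ and the second at step $t$. Since $(1-1/T)^{2(t-1)}\ge e^{-2}$, the terminal $k$ of $(t,s)$ satisfies
$$p_t^{\pi^b}(s,a)\ge\frac{W_k(\mathcal N;x^2)}{e^2AT^2}\ge\frac{p_t^*(s)}{\Lambda}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We construct lower estimates $\underline P_0$ of $P_I$ and $\underline P_1,\dots,\underline P_{T-1}$ of the kernel. For a distribution observed $N\ge1$ times, the lower estimate is $(\hat P-\sqrt{\iota/N})_+$ coordinatewise. For $N=0$, it is zero. Let $\underline p_t^\pi$ denote marginals in this lower model.

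Round $0$ uses any profile and determines $\underline P_0$. In round $t\in\{1,\dots,T-1\}$, apply Theorem 1 to $\underline P_0,\dots,\underline P_{t-1}$ followed by zero kernels. Run the resulting profile, and determine $\underline P_t$ from the transitions at step $t$. Finally, apply Theorem 1 to the complete lower model to obtain $\pi^b$.

Let $b_t(s,a)$ be the true probability of $(s,a)$ at step $t$ in round $t$, and let $N_t(s,a)$ be its count. We condition on earlier rounds and apply the Hoeffding and Chernoff bounds. Outside an event of probability at most $3TS^2Ae^{-\iota}=\delta$:

- every empirical probability based on $N\ge1$ samples is within $\sqrt{\iota/N}$ of the truth;
- $N_t(s,a)\ge nb_t(s,a)/2$ whenever $nb_t(s,a)\ge8\iota$.

The lower model is then entrywise dominated by the true model. Therefore, $\underline p_t^\pi(s,a)\le\Lambda b_t(s,a)$ for every $\pi$. The mass missing from $\underline P_t(\cdot|s,a)$ is at most
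$$\min\left\{1,\,2S\sqrt{\iota/N_t(s,a)}\right\}\le3S\sqrt{\iota/(nb_t(s,a))}.$$
When $nb_t(s,a)<8\iota$, this holds because the right side exceeds one.

We have $\underline p_t^\pi(s,a)\le\min\{1,\Lambda b_t(s,a)\}\le\sqrt{\Lambda b_t(s,a)}$. Thus any policy loses mass at most $3S^2A\sqrt{\Lambda\iota/n}$ at step $t$ of the lower model. The same bound holds for the initial distribution. The differences $p_t^\pi(s)-\underline p_t^\pi(s)$ are nonnegative and sum to the mass lost so far. Hence
$$p_t^\pi(s)\le\underline p_t^\pi(s)+3TS^2A\sqrt{\Lambda\iota/n}.$$
The claim follows from $\underline p_t^\pi(s)\le\Lambda\underline p_t^{\pi^b}(s,a)\le\Lambda p_t^{\pi^b}(s,a)$. $\blacksquare$

### A.3 Proof of Theorem 3

Build $\mathcal N$ from the joint actions of all $m$ players, and take $x$ satisfying (2). Let each player follow its marginal of the corresponding $\xi$. A joint action then has probability at least $\xi_t(a|s)^m$.

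Give the paths from $o$ to $k$ probabilities proportional to their weights under $x$. Jensen's inequality for the product of the decision weights along a path gives
$$\frac{W_k(\mathcal N;x^m)}{W_k(\mathcal N;x)}\ge\left(\frac{W_k(\mathcal N;x^2)}{W_k(\mathcal N;x)}\right)^{m-1}.$$
Using (2) and $W_k(\mathcal N;x)\le W_k^*(\mathcal N)$, we obtain $W_k(\mathcal N;x^m)\ge K^{-40(m-1)}W_k^*(\mathcal N)$.

For the converse, take a complete binary tree with $L$ leaves and one additional absorbing state. Play starts at the root. It moves to child $j\in\{0,1\}$ if all players choose $j$, and to the absorbing state otherwise. If the players choose $1$ with probabilities $\theta_1,\dots,\theta_m$, the AM–GM inequality gives
$$\Big(\prod_i\theta_i\Big)^{1/m}+\Big(\prod_i(1-\theta_i)\Big)^{1/m}\le1.$$
By induction, $\sum_{s\text{ leaf}}p_T^{\pi^b}(s)^{1/m}\le1$. Some leaf therefore has probability at most $L^{-m}$. $\blacksquare$

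### A.4 Proof of Theorem 4

For $g\ge0$, we have $\mathbb E_{\pi^b}[\mu_t^2g(s_t,a_t)]\le\Lambda\,\mathbb E_\pi[g(s_t,a_t)]$. The law of total variance then gives
$$\Upsilon_{\rm EB}\le\Lambda\,\mathbb V_\pi\Big[\sum_t\gamma^{t-1}r_t\Big]\le\Lambda T^2.$$

Next, define
$$\varepsilon_t(s,a)=|\hat R_t(s,a)-R(s,a)|+T\,\|\hat P_t(\cdot|s,a)-P_T(\cdot|s,a)\|_1.$$
Values in the empirical game are bounded by $T$ in absolute value. Telescoping the Bellman equations yields
$$\sup_\pi|\hat v_1(\pi)-v_1(\pi)|\le T\|\hat P_I-P_I\|_1+\sum_{t,s,a}p_t^*(s)\,\varepsilon_t(s,a).\tag{3}$$

Fix $(t,s,a)$ with $p_t^*(s)>0$. Its count $N$ is binomial with parameters $n$ and $b=p_t^{\pi^b}(s,a)$. Conditional on $N\ge1$, the mean of $\varepsilon_t(s,a)$ is at most $(1+T\sqrt S)/\sqrt N$. For $N=0$, it is at most $1+2T$. Both bounds are at most $4T\sqrt{S/(N+1)}$. Since $\mathbb E[1/(N+1)]\le1/(nb)$,
$$p_t^*(s)\,\mathbb E[\varepsilon_t(s,a)]\le4T\,p_t^*(s)\sqrt{S/(nb)}\le4T\sqrt{S\Lambda/n}.$$
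Also, $\mathbb E\|\hat P_I-P_I\|_1\le\sqrt{S/n}$. Thus the expectation of (3) is at most $5T^2S^{3/2}A\sqrt{\Lambda/n}$.

The uniform exploitability error is at most twice the left side of (3). The excess exploitability of $\hat\pi$ is at most twice the uniform exploitability error. $\blacksquare$

### A.5 Proof of Theorem 5

**Step 1: The games.** Let $\gamma=1$ and $\mathcal A_1=\mathcal A_2=\{0,1\}$. The states are a chain $c_1,\dots,c_L$, exits $e_{i,j}$ for $i\le L$ and $j\in\{1,2\}$, and an absorbing state $c_{L+1}$. Play starts at $c_1$.

If exactly one player $j$ chooses $1$ at $c_i$, play moves to $e_{i,j}$ with probability $1/L$ and to $c_{i+1}$ otherwise. If the actions agree, it moves to the absorbing state. At $e_{i,j}$, player $j$ wins a Bernoulli reward with unknown mean $\theta_{i,j}$, and play is absorbed. All other rewards are zero.

The target $\pi^e$ always plays $(0,0)$. For each player, always choosing $1$ is a best response. Hence
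$$v^{\exp}(\pi^e)=\sum_{i=1}^L\omega_i(\theta_{i,1}+\theta_{i,2}),\qquad\omega_i=\frac1L\left(1-\frac1L\right)^{i-1}\ge\frac1{eL}.$$

**Step 2: Correlated logging.** Play $(1,0)$ or $(0,1)$ with equal probability at every step. Then $G=|\sum_tr_t|\in\{0,1\}$ has mean $v^{\exp}(\pi^e)/2$. Twice its sample mean is unbiased and has variance at most $1/n$.

Alternatively, let each player privately draw one uniform action and repeat it throughout the trajectory. Then four times the sample mean of $G$ is unbiased and has variance at most $4/n$.

**Step 3: Every profile neglects many exits.** Fix a profile. Let $\rho_i$ be the probability of being at $c_i$ at step $i$, for $i\le L$. Let $g_i\ge h_i$ be the probabilities of $(1,0)$ and $(0,1)$ there, in decreasing order. Put $\rho_{L+1}=\rho_L(g_L+h_L)$, so that $\rho_{i+1}\le\rho_i(g_i+h_i)$ for all $i\le L$.

Independence and the Cauchy–Schwarz inequality give $\sqrt{g_i}+\sqrt{h_i}\le1$. In particular, $\sqrt{h_i}\le1/2$, and
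$$g_i+h_i\le1-2\sqrt{h_i}+2h_i\le1-\sqrt{h_i}\le\left(1-\tfrac12\sqrt{h_i}\right)^2.$$
Therefore, $\sqrt{\rho_ih_i}\le2(\sqrt{\rho_i}-\sqrt{\rho_{i+1}})$, and $\sum_i\sqrt{\rho_ih_i}\le2$.

At least $L/2$ indices thus satisfy $\rho_ih_i\le16/L^2$. For each of them, select the exit corresponding to $h_i$, and call the resulting set $E$. A trajectory visits $E$ with probability at most $16/L^2$.

**Step 4: Two-point argument.** Let $\Delta=\min\{1/2,L/(16\sqrt n)\}$. In one game, all means are $1/2$. In another, the means on $E$ are $1/2+\Delta$ and the others are $1/2$. The two exploitabilities differ by at least $\Delta/(2e)$.

The Kullback–Leibler divergence of the second data distribution from the first is at most $n\cdot(16/L^2)\cdot4\Delta^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the two expected absolute errors therefore sum to at least $\Delta/(4e)$. One of them is at least
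$$\frac{\Delta}{8e}\ge\frac1{350}\min\{1,L/\sqrt n\}.\qquad\blacksquare$$

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

We abbreviate $W_k(\mathcal N;x)$ as $W_k(x)$.

**Step 1: Choosing $\beta$.** For a policy $x$, let $f_x(u)$ be the total weight of the paths from $o$ to $u$. At decision nodes, put $f_x(u,j)=f_x(u)x_{u,j}$. These numbers form a nonnegative solution of the linear system
$$f(u,0)+f(u,1)=f(u),$$
$$f(u')=\mathbf 1\{u'=o\}+\sum_{u\text{ chance}}f(u)c(u,u')+\sum_{(u,j):\,u^j=u'}f(u,j).$$
Conversely, every nonnegative solution comes from the policy $x_{u,j}=f(u,j)/f(u)$, chosen arbitrarily where $f(u)=0$. Hence the set of vectors $(W_k(x))_k$ is convex. It is compact, and it contains a positive vector because every $W_k^*(\mathcal N)$ is positive.

Let $\beta$ maximize $\sum_k\log W_k(x)$. First-order optimality gives
$$\sum_k\frac{W_k(x)}{W_k(\beta)}\le K\qquad\text{for every policy }x.\tag{4}$$

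**Step 2: Rescaling.** Set $h(k)=1/(KW_k(\beta))$ at terminals. Extend $h$ backward by $h(u)=\sum_{u'}c(u,u')h(u')$ at chance nodes and $h(u)=\sum_j\beta_{u,j}h(u^j)$ at decision nodes. Then $h(o)=1$. By (4), we have $W_k^*(\mathcal N)\le1/h(k)$, and $\beta$ maximizes $\sum_kh(k)W_k(x)$.

Call $u$ *live* if $f_\beta(u)h(u)>0$. The root and all terminals are live. Changing $\beta$ at a single decision node $u$ to select edge $j$ changes $\sum_kh(k)W_k$ by $f_\beta(u)(h(u^j)-h(u))$. At a live decision node, we thus have $h(u^j)\le h(u)$ for both $j$. Since $h(u)$ is their $\beta_u$-average,
$$h(u^j)=h(u)\quad\text{whenever }\beta_{u,j}>0.\tag{5}$$

Define $\tilde{\mathcal N}$ on the live nodes as follows.

- A chance node receives the weights $c(u,u')h(u')/h(u)$. These sum to one, and the positive ones lead to live nodes.
- A decision node at which both entries of $\beta$ are positive remains a decision node. Its children are live by (5).
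- A decision node with $\beta_{u,j}=1$ becomes a chance node with one edge, of weight one, to $u^j$. Edge $j$ is forced.

At decision nodes that are not live, force an arbitrary edge.

**Step 3: Comparing paths.** Along any path from $o$ to $k$ in $\tilde{\mathcal N}$, the ratios of $h$ telescope to $h(k)$, by (5). If $w$ gives weight at least one to the forced edges, the weight of this path in $\tilde{\mathcal N}$ is at most $h(k)$ times its weight in $\mathcal N$. Therefore,
$$W_k(\tilde{\mathcal N};w)\le h(k)W_k(\mathcal N;w).$$
Together with $W_k^*(\mathcal N)\le1/h(k)$, this proves part 2. For $w=\beta$, equality holds, because every path from $o$ to $k$ of positive weight survives in $\tilde{\mathcal N}$ and its forced edges have weight one. This proves part 1. $\blacksquare$

### B.2 Proof of Lemma 2

Let $q=1/16$. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, with its Euclidean inner product, and define
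$$\sigma(y)=\left(y^q,\ \tfrac15y^{q+\mathrm i}\right)\quad(y>0),\qquad\sigma(0)=0.$$
This continuous curve lies in the convex cone $\mathcal C=\{(Z',Z''):|Z''|\le Z'/5\}$, and $|\sigma(y)|=y^q|\sigma(1)|$.

**Step 1: Two properties of the spiral.**

*(a) For $Z\in\mathcal C$, the function $g(y)=\langle Z,\sigma(y)\rangle$ is nondecreasing and concave on $[0,\infty)$.*

We have $g(y)=Z'y^q+\frac15\operatorname{Re}(\overline{Z''}y^{q+\mathrm i})$, $|q+\mathrm i|=\sqrt{257}/16$, and $|q-1+\mathrm i|=\sqrt{481}/16$. Thus, for $y>0$,
$$y^{1-q}g'(y)\ge Z'\,\frac{25-\sqrt{257}}{400}\ge0,\qquad y^{2-q}g''(y)\le Z'\,\frac{\sqrt{257\cdot481}-375}{6400}\le0.$$

*(b) Suppose that $y_0,y_1>0$ and $1/16\le y_1/y_0\le16$. Then $Z\mapsto1/|Z|$ is concave on every segment in $\mathcal C\setminus\{0\}$ whose endpoints differ by a multiple of $z=\sigma(y_1)-\sigma(y_0)$.*

We may assume that $\Delta=|\log(y_1/y_0)|>0$. Write $z=(z',z'')$ and $y=\sqrt{y_0y_1}$. Then
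$$|z'|=2y^q\sinh(q\Delta/2),\qquad|z''|=\tfrac25y^q\left|\sinh((q+\mathrm i)\Delta/2)\right|\ge\tfrac25y^q\sin(\Delta/2).$$
The ratio $\sinh(\Delta/32)/\sin(\Delta/2)$ increases on $(0,\pi)$, because $\sinh(t)/t$ increases and $\sin(t)/t$ decreases. Since $\Delta\le\log16<\pi$,
$$\frac{|z'|}{|z''|}\le\frac{5\sinh((\log16)/32)}{\sin(\log4)}<\frac{5\times0.08676}{0.983}<0.442.$$

For $Z\in\mathcal C\setminus\{0\}$, put $\theta_1=\arctan(|Z''|/Z')$ and $\theta_2=\arctan(|z'|/|z''|)$. Then
$$|\langle Z,z\rangle|\le Z'|z'|+|Z''||z''|=|Z||z|\sin(\theta_1+\theta_2),$$
$$\tan(\theta_1+\theta_2)\le\frac{0.2+0.442}{1-0.2\times0.442}<0.705<\frac1{\sqrt2}.$$
Hence $3\langle Z,z\rangle^2\le|Z|^2|z|^2$. Property (b) follows from
$$\frac{d^2}{dt^2}\frac1{|Z+tz|}\bigg|_{t=0}=\frac{3\langle Z,z\rangle^2-|Z|^2|z|^2}{|Z|^5}.$$

**Step 2: The potential.** Define $Y(k)=1$, and $Y=0$ at the other terminals. At chance and decision nodes, respectively, let
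$$Y(u)=\sum_{u'}c(u,u')Y(u'),\qquad Y(u)=\max\left\{Y(u^{d(u)}),\ \tfrac1{16}Y(u^{1-d(u)})\right\}.$$
Dynamic programming gives $Y(o)=W_k^*(\mathcal N^d)$.

List the non-terminal nodes in topological order as $u_1,\dots,u_M$. Let $\nu_0$ be the unit mass at $o$. Obtain $\nu_\ell$ from $\nu_{\ell-1}$ by moving the mass $\lambda_\ell=\nu_{\ell-1}(u_\ell)$ to the children of $u_\ell$, according to $c$ or $\beta$. These measures are deterministic. The measure $\nu_\ell$ is supported on $u_{\ell+1},\dots,u_M$ and the terminals, and $\nu_M(k)=W_k(\mathcal N;\beta)$.

Let $\mathcal F_\ell$ be generated by the random choices at $u_{\ell+1},\dots,u_M$, and define
$$Z_\ell=\sum_u\nu_\ell(u)\,\sigma(Y(u))\in\mathcal C.$$
This vector is $\mathcal F_\ell$-measurable. It is nonzero, because $\nu_\ell$ charges a node of some path from $o$ to $k$ with positive weight under $\beta$, and $Y>0$ along that path. We claim that
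$$\mathbb E\left[\,|Z_{\ell-1}|^{-1}\mid\mathcal F_\ell\right]\le|Z_\ell|^{-1}.\tag{6}$$
Write $u=u_\ell$ and $\lambda=\lambda_\ell$. We may assume that $\lambda>0$.

**Step 3: Chance nodes.** Here
$$Z_{\ell-1}-Z_\ell=\lambda\left[\sigma\Big(\sum_{u'}c(u,u')Y(u')\Big)-\sum_{u'}c(u,u')\,\sigma(Y(u'))\right].$$
The concavity in (a) gives $\langle Z_\ell,Z_{\ell-1}-Z_\ell\rangle\ge0$. Hence $|Z_{\ell-1}|\ge|Z_\ell|$, and (6) holds.

**Step 4: Decision nodes.** Let $y_j=Y(u^j)$, which is $\mathcal F_\ell$-measurable. If $y_0=y_1=0$, then $Z_{\ell-1}=Z_\ell$. Otherwise, the numbers $\bar y_j=\max\{y_j,y_{1-j}/16\}$ are positive and within a factor of 16 of each other. Put
$$B=\sum_{u'\ne u}\nu_{\ell-1}(u')\,\sigma(Y(u')),\qquad Z^{(j)}=B+\lambda\sigma(\bar y_j),\qquad\bar Z=\sum_j\beta_{u,j}Z^{(j)}.$$
These vectors are $\mathcal F_\ell$-measurable, $Z_{\ell-1}=Z^{(d(u))}$, and $d(u)$ is independent of $\mathcal F_\ell$. By (b),
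$$\mathbb E\left[\,|Z_{\ell-1}|^{-1}\mid\mathcal F_\ell\right]=\sum_j\frac{\beta_{u,j}}{|Z^{(j)}|}\le\frac1{|\bar Z|}.$$
Moreover, $\bar Z-Z_\ell=\lambda\sum_j\beta_{u,j}(\sigma(\bar y_j)-\sigma(y_j))$. The monotonicity in (a) gives $\langle Z_\ell,\bar Z-Z_\ell\rangle\ge0$, so $|\bar Z|\ge|Z_\ell|$. This proves (6).

Finally, $|Z_0|=Y(o)^q|\sigma(1)|$ and $|Z_M|=W_k(\mathcal N;\beta)|\sigma(1)|$. Iterating (6) proves the lemma. $\blacksquare$

### B.3 Proof of Lemma 3

**Step 1: The normalizing constant.** We first show that $\mathbb E[D]\ge1$ before reweighting. Let $\kappa>0$ be independent of $(\tau_0,\tau_1)$, with density $3\kappa^2(1+\kappa^2)^{-5/2}$. Direct integration gives, for $r>0$,
$$\mathbb P(\kappa\le r)=\frac{r^3}{(1+r^2)^{3/2}},\qquad\mathbb E\left[\kappa^{-1}\mathbf 1\{\kappa>r\}\right]=\frac1{(1+r^2)^{3/2}},\qquad\mathbb E[\kappa]=2.$$
Hence $\mathbb E\min\{1,r/\kappa\}=r/\sqrt{1+r^2}$. Taking $r=2\tau_1/\tau_0$ shows that
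$$D=\mathbb E\left[\min\{\tau_0,2\tau_1/\kappa\}\mid\tau_0,\tau_1\right].$$
Given $\kappa$, this minimum is exponential with rate $\beta_0+\kappa\beta_1/2$. By Jensen's inequality,
$$\mathbb E[D]=\mathbb E\left[\frac1{\beta_0+\kappa\beta_1/2}\right]\ge\frac1{\beta_0+\beta_1}=1.$$

**Step 2: One decision node.** The weights $(w_0,w_1)=(x_0^2,16x_1^2)$ satisfy $w_j=D^4/\tau_j^4$. For $y_0,y_1\ge0$, not both zero, it follows that
$$(w_0y_0+w_1y_1)^{-1/4}\le D^{-1}\min_{j:\,y_j>0}\tau_jy_j^{-1/4}.$$
Before reweighting, the minimum is exponential with rate $\sum_j\beta_jy_j^{1/4}$. The density $D/\mathbb E[D]$ cancels the factor $D^{-1}$. By Step 1,
$$\mathbb E_{x\sim\mathcal L(\beta_0,\beta_1)}\left[(w_0y_0+w_1y_1)^{-1/4}\right]\le\frac1{\beta_0y_0^{1/4}+\beta_1y_1^{1/4}}.\tag{7}$$

**Step 3: The whole network.** Let $Y(u)$ now be the total weight under $w$ of the paths from $u$ to $k$. With $\nu_\ell$, $\lambda_\ell$, and $\mathcal F_\ell$ defined as in Appendix B.2, put
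$$H_\ell=\sum_u\nu_\ell(u)\,Y(u)^{1/4}.$$
As before, $H_\ell$ is $\mathcal F_\ell$-measurable and almost surely positive. If $u_\ell$ is a chance node, the concavity of $y^{1/4}$ gives $H_{\ell-1}\ge H_\ell$.

If $u=u_\ell$ is a decision node, write $y_j=Y(u^j)$. Then
$$H_{\ell-1}=B+\lambda_\ell Y(u)^{1/4},\qquad H_\ell=B+\lambda_\ell\sum_j\beta_{u,j}y_j^{1/4},$$
where $B\ge0$ is $\mathcal F_\ell$-measurable. The two quantities agree if $\lambda_\ell=0$ or $y_0=y_1=0$. Otherwise, the function $\phi(r)=r/(Br+\lambda_\ell)$ is increasing and concave, and $1/H_{\ell-1}=\phi(Y(u)^{-1/4})$. Jensen's inequality and (7) give
$$\mathbb E\left[H_{\ell-1}^{-1}\mid\mathcal F_\ell\right]\le\phi\left(\frac1{\sum_j\beta_{u,j}y_j^{1/4}}\right)=H_\ell^{-1}.$$

Since $H_0=W_k(\mathcal N;w)^{1/4}$ and $H_M=W_k(\mathcal N;\beta)$, iterating proves the lemma. $\blacksquare$
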